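\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[]{Phase diagrams of probabilistic automata and spin systems on regular trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every $d\geqslant 2$, we determine which sets occur as the regime of \emph{ergodicity} of a finite state probabilistic automaton on the rooted $d$-ary tree, and which sets occur as the regime of \emph{uniqueness of the Gibbs measure} of a finite state nearest-neighbour spin system on the Cayley tree of degree $d+1$. The transition probabilities and interaction weights are strictly positive polynomials, with rational coefficients, in a parameter $t\in[0,1]^{\ell}$. The spin systems are translation-invariant, with one symmetric matrix for each of the $d+1$ edge directions; these matrices may differ. In both cases the possible regimes are exactly the \emph{effective $G_{\delta}$ sets}. It follows that ergodicity and uniqueness are $\Pi^{0}_{2}$-complete, and so strictly harder than the halting problem, already for a fixed number of states. In each model there is a family that is ergodic (respectively, has a unique Gibbs measure) exactly at the irrational parameters, and a family with a single phase transition whose critical point is not the limit of any computable sequence.
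\end{abstract}

\subjclass[2020]{60K35, 82B26, 37B15, 68Q80, 03D35}
\keywords{probabilistic tree automata; ergodicity; weak spatial mixing; uniqueness of Gibbs measures; Cayley trees; phase transition; arithmetical hierarchy}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Overview of the paper}
Karmakar, Podder, Roy and Sadhukhan \cite{KPRS} proved that a percolation game on a Galton-Watson tree has no draws exactly when the second iterate of an explicit map of $[0,1]$ has a single fixed point. On the rooted $d$-ary tree, they recast the game as a three-state \emph{probabilistic tree automaton} (PTA) $B_{p,q}$, where $p$ and $q$ are the densities of traps and targets. They deduced that $B_{p,q}$ forgets its boundary condition, or is \emph{ergodic}, if and only if
\begin{equation}\label{eq:KPRS}
(1-p-q)(1-q)^{d-1}\leqslant (d+1)^{d-1}d^{-d}.
\end{equation}
They defined ergodicity for arbitrary PTAs, and pointed out that it is the analogue of uniqueness of the Gibbs measure for a spin system on a tree.

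This raises the question of what replaces \eqref{eq:KPRS} in general. One might expect an answer of the same kind, since on a tree both problems reduce to a recursion for finitely many real numbers. We answer the question by identifying all the regimes that can occur. The definition of ergodicity places one evident restriction on them, and we show that there is no other. The same holds for Gibbs uniqueness on the Cayley tree, when the coupling along an edge may depend on the direction of that edge.

\subsection{A formal introduction to the two models}\label{subsec:models}
Fix $d\geqslant 2$ and a finite alphabet $\mathcal{S}$.

Let $T_{d}$ be the rooted tree in which each vertex has $d$ ordered children. As in \cite{KPRS}, a \emph{PTA} is a stochastic matrix $\vartheta$ from $\mathcal{S}^{d}$ to $\mathcal{S}$. Starting from a boundary configuration on generation $n$, one assigns states generation by generation towards the root. A vertex whose children have states $s_{1},\ldots,s_{d}$ receives, independently, a state with law $\vartheta((s_{1},\ldots,s_{d}),\cdot)$.

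The \emph{Cayley tree} $\mathbb{T}_{d}$ is the Cayley graph of the free product of $d+1$ groups of order two. Thus each edge has a \emph{direction} in $\{0,\ldots,d\}$, and each vertex meets one edge of each direction. A \emph{spin system} consists of symmetric positive matrices $A_{0},\ldots,A_{d}$ indexed by $\mathcal{S}$. An edge of direction $j$ whose ends have spins $s,s'$ contributes the factor $A_{j}(s,s')$ to the weight of a configuration, and Gibbs measures are defined as usual \cite{Georgii}. This is the general translation-invariant nearest-neighbour interaction without hard constraints. Single-site weights can be absorbed into any one of the matrices.

In either model, let $\rho_{n}$ be the largest total variation distance between the laws induced at the root by two boundary configurations at distance $n$. A PTA is \emph{ergodic} if $\rho_{n}\to 0$. For a spin system, $\rho_{n}\to 0$ is equivalent to uniqueness of the Gibbs measure (see \S\ref{sec:easy}).

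A \emph{positive polynomial family} of PTAs or spin systems is one whose matrix entries are polynomials in $t$, with rational coefficients, that are strictly positive on $[0,1]^{\ell}$.

\begin{defn}
A subset of $[0,1]^{\ell}$ is \emph{effectively open} if it is the intersection of the cube with a union of rational open boxes listed by an algorithm. Its complement is then \emph{effectively closed}. A set is an \emph{effective $G_{\delta}$ set} if it equals $\bigcap_{N}O_{N}$, where the $O_{N}$ are effectively open and one algorithm, given $N$, lists the boxes of $O_{N}$.
\end{defn}

A set of integers is $\Pi^{0}_{2}$ if it has the form $\{i:\forall N\,\exists j\ Q(i,N,j)\}$ with $Q$ decidable. It is \emph{$\Pi^{0}_{2}$-complete} if, in addition, every $\Pi^{0}_{2}$ set reduces to it by a computable map. Such sets exist, and their complements are not $\Pi^{0}_{2}$ \cite{Soare}.

\subsection{The main results of this paper}
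In all three theorems, $d\geqslant 2$ is arbitrary.

\begin{theorem}\label{thm:pta}
A set $E\subset[0,1]^{\ell}$ is the set of parameters at which some positive polynomial family of PTAs on $T_{d}$ is ergodic if and only if $E$ is an effective $G_{\delta}$ set.
\end{theorem}

\begin{theorem}\label{thm:spin}
A set $E\subset[0,1]^{\ell}$ is the set of parameters at which some positive polynomial family of spin systems $(A_{0},\ldots,A_{d})$ on $\mathbb{T}_{d}$ has a unique Gibbs measure if and only if $E$ is an effective $G_{\delta}$ set.
\end{theorem}

\begin{theorem}\label{thm:cons}
The following statements hold for PTAs on $T_{d}$. They also hold for spin systems on $\mathbb{T}_{d}$, with ``ergodic'' read as ``having a unique Gibbs measure''.
\begin{enumerate}
\item\label{c1} For a suitable fixed alphabet, deciding whether a system with positive rational entries is ergodic is $\Pi^{0}_{2}$-complete.
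\item\label{c2} Some positive polynomial family on $[0,1]$ is ergodic exactly when $t$ is irrational.
\item\label{c3} Some positive polynomial family on $[0,1]$ is ergodic exactly when $t\leqslant t_{c}$, where $t_{c}$ is not the limit of any computable sequence of rationals.
\item\label{c4} For every computable sequence of positive rationals $\gamma_{n}\to 0$, there is an ergodic system with positive rational entries, on the alphabet of part \eqref{c1}, such that $\limsup_{n}\rho_{n}/\gamma_{n}=\infty$.
\end{enumerate}
\end{theorem}

Statements about the fixed points of finitely many rational maps over $\mathbb{Q}$ are decidable, by Tarski's theorem. Part \eqref{c1} therefore shows that the fixed point criterion of \cite{KPRS} has no effective extension to all PTAs. It also shows that neither ergodicity nor its failure can always be established by a finite, mechanically checkable certificate.

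Our alphabets are very large. Our automata treat different children differently, and our matrices $A_{0},\ldots,A_{d}$ are not all equal. We make no claim about the subclass $A_{0}=\cdots=A_{d}$.

\subsection{Motivations and brief review of the literature}
The link between draws and ergodicity goes back to Holroyd, Marcovici and Martin \cite{HMM}, and the fixed point analysis of games on random trees to Holroyd and Martin \cite{HM}. Fixed points of general recursions on trees are studied in \cite{AB} and \cite{JPS}.

For spin systems, uniqueness on the regular tree is important beyond the tree itself. For the hard-core model, it marks the limit of efficient approximate counting \cite{Weitz,Sly}. With more than two states, it has been analyzed one model at a time: see \cite{Jonasson} for colourings, and \cite{GGY,WXY} for the antiferromagnetic Potts model. Fixed points and two-cycles of the recursion have a general theory \cite{GSV}, but they do not decide uniqueness. The frozen colourings of Brightwell and Winkler \cite{BW} show that an inhomogeneous boundary condition can be remembered when these homogeneous solutions are trivial. Our construction exploits such boundary conditions.

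Ergodicity of probabilistic cellular automata on $\Z$ is undecidable \cite{Toom,BMM}. Bausch, Cubitt and Watson \cite{BCW} built quantum Hamiltonians on the square lattice with uncomputable phase diagrams, and Purcell, Li and Cubitt \cite{PLC} built one with a single transition at Chaitin's constant. That constant is the limit of a computable sequence, unlike $t_{c}$ above. These constructions write a computation on the lattice, whereas the branches of a tree communicate only through one probability vector. Closer to our setting are the undecidability theorems of Blondel and Tsitsiklis \cite{BT} for matrix products and of Rosenfeld \cite{Rosenfeld} for the growth of bilinear recursions. We know of no earlier characterization of the regimes in Theorems~\ref{thm:pta} and \ref{thm:spin}.

We borrow three standard devices. The computation is done by Minsky's counter machines \cite{Minsky}. The unperturbed weight \eqref{eq:W0} is a sum over pairings, as in loop models. Soft edges are compensated for by a linear change of basis at the vertices, as in Valiant's holographic transformations \cite{Valiant}.

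\subsection{Organization of the paper}
The ``only if'' parts of Theorems~\ref{thm:pta} and \ref{thm:spin} are proved in \S\ref{sec:easy}. In \S\ref{sec:encode}, we encode an effective $G_{\delta}$ set by one polynomial equation. The core of the paper is \S\ref{sec:vertex}, where this equation is built into recursions on a tree of large degree. We transfer these recursions to $T_{d}$ in \S\ref{sec:pta} and to $\mathbb{T}_{d}$ in \S\ref{sec:spin}. Theorem~\ref{thm:cons} is deduced in \S\ref{sec:cons}.

\section{Every regime is an effective $G_{\delta}$ set}\label{sec:easy}
In a spin system, the law at the root is proportional to a product of $d+1$ probability vectors, one for each branch. Each vector depends only on the boundary spins in its own branch, and its entries are bounded away from $0$. Hence $\rho_{n}\to 0$ if and only if each of these vectors becomes insensitive to the boundary. By translation invariance, the same then holds for every branch of the tree, so all finite marginals become insensitive and the Gibbs measure is unique. Conversely, if $\rho_{n}\not\to 0$, subsequential limits give two different Gibbs measures.

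In both models, a law induced at the root from distance $n+1$ is a mixture of laws induced from distance $n$. So $\rho_{n}$ is non-increasing, and the regime in question is
\begin{equation}\label{eq:Gdelta}
\bigcap_{N}\bigcup_{n}\{t:\rho_{n}(t)<1/N\}.
\end{equation}
The function $\rho_{n}(t)$ is explicitly built, by finite sums, absolute values and maxima, from rational functions without poles on the cube. The sets $\{\rho_{n}<1/N\}$ are thus effectively open, uniformly in $n$ and $N$, and \eqref{eq:Gdelta} is an effective $G_{\delta}$ set.

\section{Encoding an effective $G_{\delta}$ set by a polynomial equation}\label{sec:encode}
Until the end of \S\ref{sec:spin}, we fix an effective $G_{\delta}$ set $E\subset[0,1]^{\ell}$. Its complement is an increasing union of uniformly effectively closed sets $\mathcal{C}_{0}\subset\mathcal{C}_{1}\subset\cdots$. Put
\[
\mathcal{C}=\big([0,1]^{\ell}\times\{0\}\big)\cup\bigcup_{N\geqslant 0}\big(\mathcal{C}_{N}\times\{2^{-N}\}\big).
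\]
This set is effectively closed in $[0,1]^{\ell+1}$. Indeed, $(t,R)\notin\mathcal{C}$ exactly when, for some $N$, either $2^{-N-1}<R<2^{-N}$, or else $t\notin\mathcal{C}_{N}$ and $2^{-N-1}<R<2^{-N+1}$.

\begin{lemma}\label{lem:machine}
There are an integer $\kappa\geqslant 1$, a finite union $\mathcal{R}\subset[0,1]^{\kappa}\times[0,1]^{\kappa}$ of rational polytopes, and a rational affine map $y_{0}:[0,1]^{\ell+1}\to[0,1]^{\kappa}$, such that $(t,R)\in\mathcal{C}$ if and only if the relation $\mathcal{R}$ has an infinite path starting at $y_{0}(t,R)$.
\end{lemma}
\begin{proof}
The complement of $\mathcal{C}$ is a computably enumerable union of open sup-norm balls, with dyadic centres in $[0,1)^{\ell+1}$ and radii of the form $2^{-j}$. Counter machines simulate Turing machines \cite{Minsky}, so there is a counter machine that runs forever and enumerates these balls.

Store its control state in one coordinate. Store a counter with value $j$ as a coordinate $y=2^{-j}$. An increment is $y\mapsto y/2$, the test for zero is $y=1$, and a decrement is $y\mapsto 2y$, allowed when $y\leqslant 1/2$. Add coordinates that hold $(t,R)$ and never change. Add a vector $r\in[0,1]^{\ell+1}$, into which the machine can load any dyadic centre by the operations $r_{i}\mapsto 0$, $r_{i}\mapsto r_{i}/2$ and $r_{i}\mapsto(1+r_{i})/2$.

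Whenever the machine finds a ball, it loads the centre into $r$ and the radius into a counter $y$. It then makes a step that is allowed only if $\|(t,R)-r\|_{\infty}\geqslant y$. Each instruction is a finite union of rational polytopes, and the run is infinite exactly when $(t,R)$ avoids every ball.
\end{proof}

We call the elements of $\Z_{m}$ \emph{colours}. Let $\HH=\{u\in\mathbb{R}^{\Z_{m}}:\sum_{s}u(s)=0\}$, with the standard inner product and norm $|\cdot|$. We represent the probability vector $\frac1m+u$ by $u\in\HH$. The point mass at $s$ is represented by $e_{s}=\mathbf{1}_{\{s\}}-\frac1m$, and the set of all probability vectors by the simplex $\Delta$ with vertices $e_{s}$. Note that $\ip{e_{s}}{u}=u(s)$, and that $|u|<1$ on $\Delta$. The \emph{shifts} of $u$ are the vectors $u^{+g}(s)=u(s-g)$, for $g\in\Z_{m}$. They satisfy
\begin{equation}\label{eq:shifts}
\sum_{g\in\Z_{m}}u^{+g}=0.
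\end{equation}

Let $f_{t}(x,w_{1},\ldots,w_{J})$ be a polynomial in $t$ and in vectors $x,w_{1},\ldots,w_{J}\in\HH$. A non-empty set $S\subset\{u\in\HH:|u|=R\}$ is \emph{$f_{t}$-closed of radius $R$} if for every $x\in S$ there is $w\in S^{J}$ with $f_{t}(x,w)=0$.

\begin{lemma}\label{lem:poly}
There are $m$, $J$ and a polynomial $f_{t}$ with rational coefficients such that the following hold.
\begin{enumerate}[(a)]
\item If there is an $f_{t}$-closed set of some radius $R\in(0,1]$, then $t\notin E$.
\item If $t\notin E$, then for arbitrarily small $R>0$ there is an $f_{t}$-closed set $S$ of radius $R$ that is invariant under shifts and satisfies $\{u(1):u\in S\}\supset[-R/2,R/2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $m=\kappa+5$. Given $R>0$, call $u\in\HH$ \emph{idle} if all its coordinates are at most $R/2$. Say that $u$ \emph{encodes} $y\in[0,1]^{\kappa}$ if
\[
u(0)\geqslant 3R/4\quad\text{and}\quad u(j)=Ry_{j}/(10\kappa)\ \text{ for }1\leqslant j\leqslant\kappa .
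\]
Every $y$ is encoded by a vector of norm $R$. To see this, make the last four coordinates equal, with the value that gives total sum $0$. The norm is less than $R$ when $u(0)=3R/4$, and we increase $u(0)$ until it equals $R$. Also, for each $v\in[-R/2,R/2]$ there is an idle vector of norm $R$ with $u(1)=v$, of the form $(-v,v,\alpha,\alpha,-\alpha,-\alpha,0,\ldots,0)$.

Now let $R$ stand for $2w_{3}(1)$, and consider the following conditions.
\begin{enumerate}[(i)]
\item $R^{2}=|x|^{2}$ and $R\geqslant 0$.
\item $w_{2}$ encodes $y_{0}(t,R)$.
\item Either $x$ is idle, or some shift of $x$ encodes a point $y$, and $w_{1}$ encodes a point $y'$ with $(y,y')\in\mathcal{R}$.
\end{enumerate}
For $x\neq 0$, after eliminating $y,y'$ and clearing the denominator $R$, these conditions are built from rational polynomial equations and inequalities $h\geqslant 0$ using ``and'' and ``or''. Replace each inequality by the equation $R^{4}h=w_{i}(1)^{2}$, with a new variable $w_{i}$. Express ``and'' by a sum of squares and ``or'' by a product. This gives a single equation $f_{t}=0$, which implies (i)--(iii) when $x\neq 0$.

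For (a), condition (ii) shows that some element of $S$ encodes $y_{0}(t,R)$. Suppose $x\in S$ encodes $y$. Then $x$ is not idle. No non-trivial shift of $x$ encodes anything, since a vector of norm $R$ has at most one coordinate as large as $3R/4$. By (iii), some element of $S$ encodes a successor of $y$. We obtain an infinite path, so $(t,R)\in\mathcal{C}$ and $t\notin E$.

For (b), take $R=2^{-N}$ with $N$ so large that $t\in\mathcal{C}_{N}$, and fix an infinite path from $y_{0}(t,R)$. Let $S$ consist of all vectors of norm $R$ that are idle, or have a shift encoding a point of the path. For each $x\in S$, conditions (i)--(iii) can be met with $w_{1},w_{2},w_{3}\in S$. The polynomials $h$ are bounded on the relevant sets, so $R^{4}h\leqslant R^{2}/4$ for large $N$. The remaining $w_{i}$ can therefore be chosen among the idle vectors.
\end{proof}

\section{Recursions at a vertex of large degree}\label{sec:vertex}

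\subsection{A general outline of the construction}
We design a vertex with $k$ incident edges, which we call \emph{ports}. The vector leaving through a port is a function of the vectors entering through the other ports. We want the output to be no longer than the longest input, with equality only when the inputs solve $f_{t}=0$. The longest vectors occurring in solutions of the recursion will then form an $f_{t}$-closed set.

In a spin system, all $k$ outputs come from one weight function, so a term added for the sake of one port disturbs all the others. We begin with a weight for which each output is exactly a convex combination of shifted inputs. The norm can then be preserved only if these shifted inputs agree. With randomly chosen shifts, agreement at one port makes certain averages, taken from the viewpoint of any other port, vanish by \eqref{eq:shifts}. Using these averages as factors, we can modify each port separately. The initial weight has zeros, and we remove them by terms that vanish on the solutions we wish to keep.

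\subsection{A graph on the ports}
Let $G$ be a graph on the ports $\{1,\ldots,k\}$, with labels $g_{ab}=-g_{ba}\in\Z_{m}$ on its edges. Let $B_{a}$ be the set of neighbours of $a$. In a \emph{colouring} $\sigma\in\Z_{m}^{k}$, we say that $a$ \emph{sees} the colour $\sigma_{b}+g_{ab}$ at $b\in B_{a}$. Let $G_{\sigma}$ be the subgraph of edges with $\sigma_{a}=\sigma_{b}+g_{ab}$. Let $U_{\sigma}$ be the set of ports that see some colour of $\Z_{m}$ fewer than $k/(4m)$ times.

Put $C_{0}=\lceil 20m\log m\rceil$ and $L=\lfloor\sqrt{k}\rfloor$.

\begin{lemma}\label{lem:graph}
For all large even $k$, the labelled graph can be chosen with the following properties.
\begin{enumerate}[(G1)]
\item All degrees lie in $[k/3,2k/3]$.
\item $|U_{\sigma}|\leqslant C_{0}$ for every $\sigma$.
\item For every $\sigma$, any two disjoint sets of at least $k/(20m)$ ports are joined by an edge of $G_{\sigma}$.
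\item Each $B_{a}$ contains $2L+5C_{0}$ disjoint $m$-element sets, called the \emph{probes} of $a$, such that for each $a'\neq a$ at least $5C_{0}+2$ of them are \emph{balanced} for $a'$. Here $\tau$ is balanced for $a'$ if $\tau\subset B_{a'}$ and $b\mapsto g_{ab}-g_{a'b}$ is a bijection from $\tau$ to $\Z_{m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Include each edge with probability $1/2$ and give it a uniform label, independently. Each property then holds with probability tending to $1$. For (G1), this follows from Chernoff's bound.

For (G2), fix $\sigma$ and a set $U$ of $C_{0}+1$ ports. The number of times that $a\in U$ sees a given colour outside $U$ is Binomial$(k-|U|,1/(2m))$. For large $k$, it is below $k/(4m)$ with probability at most $e^{-k/(20m)}$. Different $a\in U$ use different edges. So (G2) fails with probability at most $m^{k}(kme^{-k/(20m)})^{C_{0}+1}=o(1)$.

Property (G3) fails with probability at most $m^{k}4^{k}(1-1/(2m))^{(k/(20m))^{2}}=o(1)$.

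For (G4), expose the edges at $a$ and choose the probes using only this information. The probes not containing $a'$ are then balanced for $a'$ independently, each with probability $m!/(2m)^{m}$. The probability of failure for the pair $(a,a')$ is exponentially small in $\sqrt{k}$.
\end{proof}

We fix such a graph, with $k$ sufficiently large in terms of $m$, $J$ and the degree of $f_{t}$.

\begin{lemma}\label{lem:matching}
In $G$, or in any $G_{\sigma}$, an induced subgraph with an even number of vertices and minimum degree at least $k/(5m)$ has a perfect matching. In particular, every edge of $G$ lies in a perfect matching of $G$.
\end{lemma}
\begin{proof}
Suppose a maximum matching misses two vertices $a,a'$. All their neighbours are matched. The partners of the neighbours of $a$, and the partners of the neighbours of $a'$, form two sets of size at least $k/(5m)$. These contain disjoint subsets of size at least $k/(20m)$. By (G3), an edge joins the two subsets. It completes an augmenting path of length $3$ or $5$ from $a$ to $a'$, a contradiction.
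\end{proof}

Call a port \emph{starved} in $\sigma$ if its degree in $G_{\sigma}$ is at most $2C_{0}$. Starved ports lie in $U_{\sigma}$. Let $\varphi(\sigma)$ be the least number of starved ports left uncovered by a matching of $G_{\sigma}$.

Take a matching attaining this minimum, and delete its edges that do not meet $U_{\sigma}$. As long as some non-starved port of $U_{\sigma}$ is uncovered, fewer than $2C_{0}$ ports are covered, so we can match that port to an uncovered neighbour. We obtain a matching $M_{\sigma}$ with at most $C_{0}$ edges that leaves exactly $\varphi(\sigma)$ ports of $U_{\sigma}$ uncovered, all of them starved. If $\varphi(\sigma)=0$, then Lemma~\ref{lem:matching} applies to the ports not covered by $M_{\sigma}$, so $G_{\sigma}$ has a perfect matching.

A function on $\HH^{k}$ is \emph{multi-affine} if it is affine in each of its arguments $u_{1},\ldots,u_{k}$. We identify it with its restriction to colourings, obtained by setting $u_{a}=e_{\sigma_{a}}$. Its value at a point of $\Delta^{k}$ is its expectation under the corresponding product measure. Define
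\begin{equation}\label{eq:W0}
W_{0}(u)=\sum_{M}\ \prod_{\{a,b\}\in M}\Big(1+m\ip{u_{a}}{u_{b}^{+g_{ab}}}\Big),
\end{equation}
where $M$ ranges over the perfect matchings of $G$. Then $W_{0}(\sigma)$ is $m^{k/2}$ times the number of perfect matchings of $G_{\sigma}$. In particular,
\begin{equation}\label{eq:zeros}
W_{0}(\sigma)=0\implies\varphi(\sigma)\geqslant 1.
\end{equation}
When a port $a$ is understood, we write
\[
v_{b}=u_{b}^{+g_{ab}}\ \text{ for }b\in B_{a},\qquad \pi_{\tau}=\frac1m\sum_{b\in\tau}v_{b}\ \text{ for a probe $\tau$ of $a$}.
\]
Grouping the matchings according to the partner of $a$ gives
\begin{equation}\label{eq:convex}
W_{0}(u)=\sum_{b\in B_{a}}Z_{b}\big(1+m\ip{u_{a}}{v_{b}}\big),
\end{equation}
where $Z_{b}$ is the sum \eqref{eq:W0} for the graph $G-\{a,b\}$.

\subsection{The correction terms}
For each $a$, divide the ports outside $B_{a}\cup\{a\}$ into $J+m$ \emph{blocks} of nearly equal size. There is one block for each variable $w_{j}$ of $f_{t}$, and one for each colour. We define $\HH$-valued multi-affine functions of $(u_{b})_{b\neq a}$ of two kinds, depending on a small parameter $\eta\geqslant 0$.

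\emph{The term that enforces the equation.} In each monomial of $f_{t}(x,w)$, replace every occurrence of $x$ by $v_{b}$ for a new $b\in B_{a}$, and every occurrence of $w_{j}$ by $u_{i}$ for a new port $i$ in the block of $w_{j}$. Doing this twice, on disjoint sets of ports outside the probes of $a$, gives multi-affine functions $\widehat{f}$ and $\widehat{f}'$. Choose probes $\tau_{1},\ldots,\tau_{2L}$ of $a$, and three neighbours $b_{0},b_{1},b_{2}$ not used so far. Put
\begin{equation}\label{eq:Nstar}
N_{a}^{*}=\eta\,v_{b_{0}}\prod_{j=1}^{L}\ip{\pi_{\tau_{j}}}{\pi_{\tau_{L+j}}}\cdot
\Bigg[\sum_{\text{blocks }\mathcal{B}}\Big(\operatorname*{avg}_{i\neq i'\in\mathcal{B}}\ip{u_{i}}{u_{i'}}-\ip{v_{b_{1}}}{v_{b_{2}}}\Big)-\eta\,\widehat{f}\,\widehat{f}'\Bigg].
\end{equation}

\emph{The terms that remove the zeros.} There is one such term for each pair $(\sigma,a)$ in which $a\in U_{\sigma}$ is not covered by $M_{\sigma}$. Let $s=\sigma_{a}$, and let $c$ be a colour that $a$ sees at least $k/(3m)$ times. Since $a$ is starved, $c\neq s$. Set aside $U_{\sigma}$, the ports covered by $M_{\sigma}$, and the ports at which $a$ sees $s$. These number at most $5C_{0}$. From the remaining ports choose, disjointly,
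\begin{itemize}
\item probes $\tau_{1},\ldots,\tau_{2L}$ of $a$;
\item neighbours $b_{0},\ldots,b_{4}$ of $a$, such that $a$ sees $c$ at $b_{0}$;
\item two ports $i,i'$ in the block of the colour $s$.
\end{itemize}
Let $P$ be the set of all chosen ports, so that $|P|=O(\sqrt{k})$. Put
\begin{gather}
Y=\big(v_{b_{1}}(s)v_{b_{2}}(s)-\eta u_{i}(1)\big)\prod_{j=1}^{L}\pi_{\tau_{j}}(s),\qquad
Y'=\big(v_{b_{3}}(s)v_{b_{4}}(s)-\eta u_{i'}(1)\big)\prod_{j=1}^{L}\pi_{\tau_{L+j}}(s),\nonumber\\
\Gamma=\prod_{b\notin P\cup\{a\}}\Big(\frac1m+u_{b}(\sigma_{b})\Big),\qquad
N_{\sigma,a}=\Gamma\,Y\,Y'\,\big(v_{b_{0}}(c)-v_{b_{0}}(s)\big)\,(e_{s}-e_{c}).\label{eq:Nsigma}
\end{gather}
On colourings, $\Gamma$ is the indicator of agreement with $\sigma$ outside $P\cup\{a\}$. On $\Delta^{k}$, it takes values in $[0,1]$.

Finally, for an integer $K$ to be chosen, let
\[
N_{a}=N_{a}^{*}+\sum_{\sigma}K^{-\varphi(\sigma)}N_{\sigma,a},\qquad W_{1}(u)=m\sum_{a=1}^{k}\ip{u_{a}}{N_{a}},
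\]
where the first sum runs over those $\sigma$ for which $N_{\sigma,a}$ has been defined.

\begin{lemma}\label{lem:positive}
There is $K$ such that the following hold for all small $\eta$ and all $t$.
\begin{enumerate}[(a)]
\item $W_{1}>0$ at every colouring at which $W_{0}=0$.
\item $\ip{u_{a}}{N_{a}}>0$ at every colouring $\sigma$ for which $a$ is isolated in $G_{\sigma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are finitely many colourings and the cube is compact, so it suffices to treat $\eta=0$. Then $N_{a}^{*}=0$. If $a$ does not see $s$ at any port of $P$, then $YY'=m^{-2L-4}$ and $v_{b_{0}}(c)-v_{b_{0}}(s)\geqslant 0$. In particular, $\ip{u_{a}}{N_{\sigma,a}}$ equals $m^{-2L-4}>0$ at $\sigma$ itself.

Suppose that $\ip{u_{a}}{N_{\sigma,a}}$ is negative at a colouring $\sigma'$. Then $\sigma'$ agrees with $\sigma$ outside $P\cup\{a\}$. Moreover, either $\sigma'_{a}=c$, or else $\sigma'_{a}=s$ and $a$ sees $s$ at a port of $P$. In the first case, $a$ has at least $k/(3m)-|P|$ neighbours in $G_{\sigma'}$. So in both cases
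\begin{equation}\label{eq:relief}
\text{$a$ has a neighbour in $G_{\sigma'}$ that is not covered by $M_{\sigma}$.}
\end{equation}
The matching $M_{\sigma}$ lies in $G_{\sigma'}$, and by \eqref{eq:relief} it can be extended to cover $a$. A port outside $U_{\sigma}$ sees every colour at least $k/(4m)-|P|-1$ times in $\sigma'$, so it is not starved in $\sigma'$. Hence $\varphi(\sigma')<\varphi(\sigma)$.

If $W_{0}(\sigma')=0$, then by \eqref{eq:zeros} some term is indexed by $\sigma'$. It is positive at $\sigma'$ and has coefficient $K^{-\varphi(\sigma')}$. Every term that is negative at $\sigma'$ has coefficient at most $K^{-\varphi(\sigma')-1}$. This proves (a) for large $K$.

If $a$ is isolated in $G_{\sigma'}$, then $N_{\sigma',a}$ is defined and contributes positively at $\sigma'$. By \eqref{eq:relief}, no term of $N_{a}$ contributes negatively. This proves (b).
\end{proof}

We fix this $K$. In the next two lemmas, $C$ denotes constants that depend on the objects fixed so far, but not on $t$, $\eta\in[0,1]$, $x$ or $u$. The first lemma says that the terms belonging to other ports vanish to second order when the shifted inputs of $a$ agree.

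\begin{lemma}\label{lem:cross}
Let $\Theta_{a}=\sum_{a'\neq a}\ip{u_{a'}}{N_{a'}}$. For all $u\in\Delta^{k}$ and $x\in\HH$,
\[
|\Theta_{a}|+|\nabla_{u_{a}}\Theta_{a}|\leqslant C\sum_{b\in B_{a}}|v_{b}-x|^{2}.
\]
\end{lemma}
\begin{proof}
Each term of $N_{a'}$ is bounded by a constant times the product of the norms of $2L$ probe averages of $a'$. By (G4), at least two of these probes are balanced for $a$. For such a probe $\tau$, by \eqref{eq:shifts}, the average is
\[
\frac1m\sum_{b\in\tau}u_{b}^{+g_{a'b}}=\frac1m\sum_{b\in\tau}(v_{b}-x)^{+(g_{a'b}-g_{ab})},
\]
where $v_{b}$ refers to the port $a$. This bounds $\Theta_{a}$. The bound is uniform in $u_{a}\in\Delta$, and $\Theta_{a}$ is affine in $u_{a}$, so the gradient satisfies a bound of the same form.
\end{proof}

\begin{lemma}\label{lem:key}
The following holds for all small $\eta>0$. Let $x\in\Delta$ have norm $R>0$, and let $u_{b}\in\Delta$ have norm at most $R$ for all $b\neq a$. Define the non-negative numbers
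\[
D=\sum_{b\in B_{a}}\ip{x}{x-v_{b}},\qquad V=\sum_{\text{blocks }\mathcal{B}}\ \operatorname*{avg}_{i\neq i'\in\mathcal{B}}\big(R^{2}-\ip{u_{i}}{u_{i'}}\big).
\]
Then
\begin{equation}\label{eq:key}
\ip{x}{N_{a}}\leqslant CD-\tfrac14\eta R^{2L+2}V.
\end{equation}
If $D=V=0$, then $v_{b}=x$ for all $b\in B_{a}$, and the inputs in each block equal one vector of norm $R$. In that case, writing $w_{j}$ for the vector in the block of $w_{j}$,
\begin{equation}\label{eq:key2}
\ip{x}{N_{a}}\leqslant-\eta^{2}R^{2L+2}f_{t}(x,w)^{2}.
\end{equation}
\end{lemma}
\begin{proof}
Since all norms are at most $R$, we have
\begin{equation}\label{eq:dev}
\sum_{b\in B_{a}}|x-v_{b}|^{2}\leqslant 2D,\qquad |u_{i}-u_{i'}|^{2}\leqslant CV\ \text{ for $i,i'$ in the same block}.
\end{equation}
Let $A=\ip{x}{v_{b_{0}}}\prod_{j}\ip{\pi_{\tau_{j}}}{\pi_{\tau_{L+j}}}$, with the ports of \eqref{eq:Nstar}. Then $|A|\leqslant 1$. By \eqref{eq:dev}, there is $c_{0}>0$, depending only on $L$, such that $A\geqslant R^{2L+2}/2$ whenever $D\leqslant c_{0}R^{2}$.

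If $D>c_{0}R^{2}$, then \eqref{eq:key} holds because both $|\ip{x}{N_{a}}|$ and $V$ are at most $CR^{2}$. So assume that $D\leqslant c_{0}R^{2}$. We use twice the inequality $-XX'\leqslant(X-X')^{2}$.

First, $\ip{x}{N_{\sigma,a}}=-\Gamma XX'$, where
\[
X=\big(x(c)-x(s)\big)Y,\qquad X'=\big(v_{b_{0}}(c)-v_{b_{0}}(s)\big)Y'.
\]
Replacing every $v_{b}$ by $x$ changes $X$ and $X'$ by at most $C\sqrt{D}$. After this replacement, their difference is $\eta\,(x(c)-x(s))\,x(s)^{L}\,(u_{i'}(1)-u_{i}(1))$. Therefore
\begin{equation}\label{eq:bound1}
\ip{x}{N_{\sigma,a}}\leqslant CD+C\eta^{2}R^{2L+2}V.
\end{equation}

Second, \eqref{eq:dev} gives $|\widehat{f}-\widehat{f}'|\leqslant C(\sqrt{D}+\sqrt{V})$, so that $-\widehat{f}\,\widehat{f}'\leqslant C(D+V)$. Also,
\[
R^{2}-\ip{v_{b_{1}}}{v_{b_{2}}}=\ip{x}{x-v_{b_{1}}}+\ip{x}{x-v_{b_{2}}}-\ip{x-v_{b_{1}}}{x-v_{b_{2}}}\leqslant 2D.
\]
The square bracket in \eqref{eq:Nstar} is thus at most $-V+CD+C\eta V$, which is at most $CD-\frac34V$ for small $\eta$. Multiplying by $\eta A$ gives
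\begin{equation}\label{eq:bound2}
\ip{x}{N_{a}^{*}}\leqslant CD-\tfrac38\eta R^{2L+2}V.
\end{equation}
For small $\eta$, the bounds \eqref{eq:bound1} and \eqref{eq:bound2} add up to \eqref{eq:key}.

Now let $D=V=0$. The description of the inputs follows from \eqref{eq:dev} and the definition of $V$. By \eqref{eq:bound1}, each $\ip{x}{N_{\sigma,a}}$ is non-positive. Moreover, $A=R^{2L+2}$ and the square bracket equals $-\eta f_{t}(x,w)^{2}$. This gives \eqref{eq:key2}.
\end{proof}

We fix a rational $\eta>0$ for which Lemmas~\ref{lem:positive} and \ref{lem:key} hold. From now on, constants may depend on $\eta$.

\subsection{The two recursions and their solutions}
For a small rational $\delta>0$, let $W=W_{0}+\delta W_{1}$. At each colouring, $W_{0}$ is either $0$ or at least $1$. By Lemma~\ref{lem:positive}(a), there are constants $c_{1},C_{1}>0$, independent of $t$ and $\delta$, such that
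\begin{equation}\label{eq:sandwich}
(1-C_{1}\delta)W_{0}+c_{1}\delta\leqslant W\leqslant W_{0}+C_{1}\delta
\end{equation}
at every colouring, and hence on all of $\Delta^{k}$. In particular, $W>0$ on $\Delta^{k}$ for small $\delta$.

\emph{The spin recursion.} Given inputs $(u_{b})_{b\neq a}$ in $\Delta$, the output at port $a$ is the probability vector proportional to $s\mapsto W|_{u_{a}=e_{s}}$. It is represented by
\begin{equation}\label{eq:Fa}
F_{a}=\frac{\nabla_{u_{a}}W}{m\,W|_{u_{a}=0}}\in\Delta .
\end{equation}
Consider an infinite rooted tree whose nodes have types in $\{1,\ldots,k\}$, where a node of type $a$ has one child of each type $b\neq a$. A \emph{solution} assigns a point of $\Delta$ to each node, so that the value at a node of type $a$ is $F_{a}$ of the values at its children.

\emph{The automaton recursion.} Using only the port $a=1$, put
\begin{equation}\label{eq:F}
F(u_{2},\ldots,u_{k})=\frac{1}{|B_{1}|}\sum_{b\in B_{1}}v_{b}+\delta N_{1}.
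\end{equation}
When the inputs are colours, $\frac1m+F(s)$ is the proportion of neighbours at which port $1$ sees $s$, plus $\delta\ip{e_{s}}{N_{1}}$. By Lemma~\ref{lem:positive}(b), this is strictly positive for small $\delta$. So the multi-affine map $F$ sends $\Delta^{k-1}$ into the interior of $\Delta$. A \emph{solution} assigns a point of $\Delta$ to each node of $T_{k-1}$, so that each value is $F$ of the values at the children.

Each recursion has the zero solution.

\begin{prop}\label{prop:solutions}
If $\delta$ is small enough, then the following holds for both recursions and all $t$. If $t\in E$, every solution is identically zero. If $t\notin E$, some solution is non-zero at the root.
\end{prop}
\begin{proof}
\emph{Step 1: non-zero solutions when $t\notin E$.} Take $S$ from Lemma~\ref{lem:poly}(b), with radius $R<\min\{1/m,\eta/2\}$. Then $S\subset\Delta$. Given $x\in S$ and a port $a$, choose inputs from $S$ as follows.
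\begin{itemize}
\item For $b\in B_{a}$, let $u_{b}$ be the shift of $x$ for which $v_{b}=x$.
\item In the blocks of the variables, use vectors $w_{j}\in S$ with $f_{t}(x,w)=0$.
\item In the block of the colour $s$, use a vector $u\in S$ with $u(1)=x(s)^{2}/\eta$. One exists because $x(s)^{2}/\eta\leqslant R/2$.
\end{itemize}
The square bracket in \eqref{eq:Nstar} vanishes, and so does every factor $Y$ in \eqref{eq:Nsigma}. Hence $N_{a}=0$. By Lemma~\ref{lem:cross}, $\Theta_{a}=0$ for every value of $u_{a}$. By \eqref{eq:convex}, \eqref{eq:Fa} and \eqref{eq:F}, the output is $x$ in both recursions. We can therefore build a solution with values in $S$, starting from the root.

\emph{Step 2: solutions of the spin recursion stay away from the boundary of $\Delta$.} Given such a solution, let $\beta$ be the infimum of $\frac1m+u(s)$ over all its values $u$ and all colours $s$. At a node of type $a$, put $Z=\sum_{b}Z_{b}$. This is at most a constant $Z_{\max}$. By \eqref{eq:convex}, we have $W_{0}|_{u_{a}=0}=Z$ and $W_{0}|_{u_{a}=e_{s}}\geqslant mZ\beta$. By \eqref{eq:sandwich},
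\[
\frac1m+F_{a}(s)\geqslant\frac{(1-C_{1}\delta)Z\beta+c_{1}\delta/m}{Z+C_{1}\delta}=\beta+\delta\,\frac{c_{1}/m-C_{1}(Z+1)\beta}{Z+C_{1}\delta}.
\]
Let $\beta_{0}=c_{1}/(mC_{1}(Z_{\max}+1))$. If $\beta<\beta_{0}$, the right side exceeds $\beta$ by a positive amount that is uniform over nodes and colours. This contradicts the definition of $\beta$, so $\beta\geqslant\beta_{0}$.

Along any solution, each factor in \eqref{eq:W0} involving two inputs is therefore at least $m\beta_{0}$. By Lemma~\ref{lem:matching}, the sum defining $Z_{b}$ is not empty. Hence $Z_{b}\geqslant c_{2}$ for all $b\in B_{a}$, with $c_{2}>0$ independent of $t$ and $\delta$.

\emph{Step 3: a non-zero solution forces $t\notin E$.} The set of all solutions is compact, and the restriction of a solution to the subtree below a node is a solution. So the largest norm $R>0$ of a value of a solution is attained. Let $S$ be the set of all values of norm $R$ that occur in solutions.

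Take $x\in S$, occurring at a node of type $a$ whose children have values $u_{b}$. For the spin recursion, \eqref{eq:convex} and \eqref{eq:Fa} give
\begin{equation}\label{eq:balance}
\sum_{b\in B_{a}}Z_{b}(x-v_{b})=\delta\Big(N_{a}+\nabla_{u_{a}}\Theta_{a}-m\,x\,\Theta_{a}|_{u_{a}=0}\Big).
\end{equation}
For the automaton recursion, the same identity holds with $a=1$, with $Z_{b}=1/|B_{1}|$, and without the terms in $\Theta_{a}$. We may assume that $c_{2}\leqslant 1/|B_{1}|$. Take the inner product of \eqref{eq:balance} with $x$. Lemma~\ref{lem:cross}, \eqref{eq:dev} and \eqref{eq:key} give
\[
c_{2}D\leqslant\delta\big(CD-\tfrac14\eta R^{2L+2}V\big),
\]
with $C$ independent of $t$, $R$ and $\delta$. If $\delta<c_{2}/C$, this forces $D=V=0$.

Now \eqref{eq:balance} reduces to $N_{a}=0$, and \eqref{eq:key2} gives $f_{t}(x,w)=0$. The vectors $w_{j}$ are values of a solution and have norm $R$, so they belong to $S$. Thus $S$ is $f_{t}$-closed, and $t\notin E$ by Lemma~\ref{lem:poly}(a).
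\end{proof}

We fix such a $\delta$.

\begin{remark}\label{rem:compact}
Let $t\in E$, and run either recursion towards the root from arbitrary values in $\Delta$ at depth $n$. Then the value at the root tends to $0$ as $n\to\infty$, uniformly over the starting values. Otherwise, a diagonal subsequence would converge to a non-zero solution.
\end{remark}

\section{The automaton on the rooted $d$-ary tree}\label{sec:pta}
We now complete the proof of Theorem~\ref{thm:pta}. For rational $\theta\in(0,1)$, let $\Lambda$ be the channel on $\Z_{m}$ that keeps its input with probability $\theta$, and otherwise replaces it by a uniform colour. It is a symmetric, strictly positive stochastic matrix, and it acts on $\Delta$ by $u\mapsto\theta u$.

Choose $r$ with $d^{r}\geqslant k-1$, and regard $F$ as a function of $d^{r}$ arguments that ignores the extra ones. Let $F'(u)=F(\theta^{1-r}u)$, where every argument is rescaled. For $\theta$ close to $1$, the map $F'$ still sends every tuple of vertices of $\Delta$ into the interior of $\Delta$, for all $t$.

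The state of a vertex is $(\omega_{0},\ldots,\omega_{r-1})$, where $\omega_{j}$ is a word of $d^{j}$ colours. It is generated from the states of the children as follows, with all random choices independent.
\begin{itemize}
\item For $j\geqslant 1$, concatenate the children's words $\omega_{j-1}$, and pass each letter through $\Lambda$. The result is $\omega_{j}$.
\item Concatenate the children's words $\omega_{r-1}$, and apply $F'$ to the resulting $d^{r}$ colours. Draw $\omega_{0}$ from the probability vector so obtained.
\end{itemize}
This is a positive polynomial family of PTAs on $T_{d}$.

Fix a boundary configuration, and let $x_{z}\in\Delta$ represent the law of $\omega_{0}$ at the vertex $z$. Suppose that $z$ is at least $r$ generations above the boundary. The $d^{r}$ colours read at $z$ are the letters $\omega_{0}$ of its descendants $r$ generations below, each passed through $\Lambda$ exactly $r-1$ times. They are independent, since they come from disjoint subtrees. By multi-affinity, $x_{z}$ is $F$ of the vectors $x_{z'}$ at these descendants.

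If $t\in E$, Remark~\ref{rem:compact} shows that $x_{z}\to 0$ for each fixed $z$, uniformly in the boundary configuration. The state of the root consists of the letters $\omega_{0}$ in generations $0,\ldots,r-1$, each passed through a fixed power of $\Lambda$. These letters depend on disjoint sets of random choices, so they are independent. Hence the law at the root converges uniformly to the uniform distribution, and the PTA is ergodic.

If $t\notin E$, take a solution with value $x\neq 0$ at the root. In generation $rn$, draw the letters $\omega_{0}$ independently from the laws that the solution prescribes at depth $n$, and fill in all other letters arbitrarily. The law of $\omega_{0}$ at the root is then represented by $x$, for every $n$. The zero solution gives the uniform law instead. Both laws are mixtures of laws induced by deterministic boundary configurations, so $\rho_{n}\not\to 0$. \qed

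\section{The spin system on the Cayley tree}\label{sec:spin}
We now complete the proof of Theorem~\ref{thm:spin}. Keep the channel $\Lambda$, and put
\[
W'(u_{1},\ldots,u_{k})=W(\theta^{-1}u_{1},\theta^{-2}u_{2},\ldots,\theta^{-k}u_{k}).
\]
For $\theta$ close to $1$, the function $W'$ is strictly positive at all colourings, for all $t$.

A spin is a tuple $\xi=(\xi^{1},\ldots,\xi^{k})$ of colourings $\xi^{i}\in\Z_{m}^{k}$. For colourings $\sigma,\sigma'$, write $\mathbf{\Lambda}(\sigma,\sigma')=\prod_{b}\Lambda(\sigma_{b},\sigma'_{b})$. Define
\begin{align*}
A_{j}(\xi,\zeta)&=\prod_{\substack{1\leqslant i<k\\ i\equiv j\ (\mathrm{mod}\ 2)}}\mathbf{\Lambda}(\xi^{i},\zeta^{i+1})\,\mathbf{\Lambda}(\zeta^{i},\xi^{i+1})\qquad\text{for }j=0,1,\\
A_{2}(\xi,\zeta)&=W'(\xi^{1})\,W'(\zeta^{1})\prod_{a=1}^{k}\Lambda^{2}(\xi^{a}_{a},\zeta^{a}_{a}),
\end{align*}
where $\Lambda^{2}$ is the matrix square. For $j\geqslant 3$, let all entries of $A_{j}$ be $1$. These matrices are symmetric and form a positive polynomial family.

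View the component $\xi^{i}$ of the spin at a vertex $z$ as a separate spin at the site $(z,i)$, and join two sites if they interact through a factor $\mathbf{\Lambda}$ or $\Lambda^{2}$. Each site has at most one edge of each direction. A cycle of sites would therefore project to a closed non-backtracking walk in $\mathbb{T}_{d}$, so the graph of sites is a forest.

The edges of directions $0$ and $1$ divide the sites into paths with second coordinates $1,2,\ldots,k$. The first site of each path carries the weight $W'$. The $a$-th site of a path is joined, in direction $2$, to the $a$-th site of another path. So all components of the forest are isomorphic, and each is a $k$-regular tree of paths. Different components do not interact. The system thus has a unique Gibbs measure if and only if one component does.

Subdivide each edge of direction $2$ by a new site with a spin in $\Z_{m}$, splitting $\Lambda^{2}$ into two factors $\Lambda$. This does not change the number of Gibbs measures, because the new spins are conditionally independent given the old ones, with prescribed laws. Each path is now surrounded by $k$ midpoints, which are its ports.

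Weight the spin at each port $b\neq a$ of a path by the probability vector $\frac1m+u_{b}$. Fix the spin at port $a$ to be $s$, and sum over all other spins of the path and its ports. Along the path, $\xi^{1},\xi^{2},\ldots,\xi^{k}$ evolve coordinatewise by $\Lambda$. The port $b$ is therefore linked to $\xi^{1}_{b}$ by the matrix $\Lambda^{b}$, and the sum equals
\[
W'(\theta u_{1},\theta^{2}u_{2},\ldots,\theta^{k}u_{k})\big|_{u_{a}=e_{s}}=W|_{u_{a}=e_{s}}.
\]
In other words, the normalized partition functions of branches, taken at the midpoints, obey the spin recursion \eqref{eq:Fa}.

Let $t\in E$. The marginal on a finite connected union of paths and their ports is a continuous function of the vectors entering it. By Remark~\ref{rem:compact}, these vectors tend to the uniform one as the boundary recedes, uniformly in the boundary condition. So the Gibbs measure is unique.

Let $t\notin E$, and take a solution whose root has type $a$ and value $x\neq 0$. Place a copy of it on each side of a midpoint that serves as port $a$. On the union of the first $n$ generations of paths on both sides, consider the measure in which the outer midpoints are weighted by the probability vectors given by the solution. The recursion says exactly that these measures are consistent as $n$ varies. Their limit is a Gibbs measure, under which the central spin has law proportional to $(\frac1m+x(s))^{2}$. This law is not uniform. The zero solution gives a Gibbs measure under which it is uniform, so the Gibbs measure is not unique. \qed

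\section{Consequences for decidability, critical points and rates of convergence}\label{sec:cons}
We prove Theorem~\ref{thm:cons} for both models at once. Fix a $\Pi^{0}_{2}$-complete set
\[
I=\{i\geqslant 1:\forall N\,\exists j\ Q(i,N,j)\}.
\]
Call $N$ a \emph{witness against} $i$ if $Q(i,N,j)$ fails for every $j$. If $N$ is not a witness against $i$, an algorithm eventually discovers this.

\emph{Part \eqref{c1}.} For rational entries, $\rho_{n}$ is a computable rational number, so ergodicity is a $\Pi^{0}_{2}$ property by \eqref{eq:Gdelta}. For each pair $(i,N)$, consider the set that equals $\{1/i\}$ if $N$ is a witness against $i$, and is empty otherwise. These sets are uniformly effectively closed, and their union is $\{1/i:i\notin I\}$. Apply Theorem~\ref{thm:pta} or \ref{thm:spin} to its complement. The member of the resulting family at $t=1/i$ has positive rational entries computable from $i$. It is ergodic if and only if $i\in I$.

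\emph{Part \eqref{c2}.} The rationals in $[0,1]$ are a union of uniformly effectively closed singletons, so the irrationals form an effective $G_{\delta}$ set.

\emph{Part \eqref{c3}.} Let $t_{c}=\sum_{i\in I}4^{-i}=\frac13-\sum_{i\notin I}4^{-i}$. Take a finite set $X$ of positive integers, integers $(N_{i})_{i\in X}$, and a rational $r>\frac13-\sum_{i\in X}4^{-i}$. Associate with these data the set $[r,1]$ if each $N_{i}$ is a witness against $i$, and the empty set otherwise. These sets are uniformly effectively closed, and their union is $(t_{c},1]$. So $[0,t_{c}]$ is an effective $G_{\delta}$ set.

The number $t_{c}$ is irrational, since $I$ is undecidable. Suppose that it were the limit of a computable sequence of rationals. Then the $i$-th base-$4$ digits of the terms would eventually equal that of $t_{c}$. We would have $i\notin I$ exactly when infinitely many of these digits are $0$. This would make the complement of $I$ a $\Pi^{0}_{2}$ set, which is false.

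\emph{Part \eqref{c4}.} Suppose that every ergodic system at a parameter $t=1/i$ in the family of part \eqref{c1} satisfied $\rho_{n}=O(\gamma_{n})$. Then $i\notin I$ would be equivalent to $\forall N\,\exists n\ \rho_{n}(1/i)>N\gamma_{n}$. Again, the complement of $I$ would be $\Pi^{0}_{2}$, a contradiction. \qed

\end{document}
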